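# Recall Errors of Auto-Regressive Video Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auto-Regressive Video Diffusion Models (AR-VDMs) lose track of their history, and their frames degrade over time. Existing theory charges degradation to imperfect scores and imperfect sampling. We ask which memories make a model degrade when both are perfect, and we show that the cause is *recall*: reading information that the model did not hold one step earlier. For continuous finite-range memories that retain the last frame, we prove a dichotomy under every noise schedule. Either the memory can be updated recurrently and every generated frame has the correct law, or the model collapses onto a single rare frame on some stationary video with arbitrarily small history forgetting. Any compact memory that beats its storage limit in a needle-in-a-haystack test collapses in this way. We bound degradation by a new *recall error* and show that the bound has the optimal constant. We also classify all fixed sets of reference lags: without a noisy buffer, the lags $\{g,2g,\dots,mg\}$ are safe, and every other set diverges exponentially on some Gaussian video.

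## 1 Introduction

An AR-VDM extends a video by denoising new frames given a memory of old ones. Wang et al. (2025) studied such models in a common framework, `Meta-ARVDM`, and separated two errors. *History forgetting* is a conditional mutual information and enters the error of the whole video. *Temporal degradation* is the error of a late clip on its own. They bound it by accumulated noise initialization, score estimation and discretization errors, with no forgetting term. That bound is proved for models without reference frames, and their Appendix B.2 presents the general case as a longer calculation.

This suggests that a perfectly trained model may lose consistency while each of its frames remains correctly distributed. We ask: **for which memories is this true?**

It can fail badly. Section 6 gives a Gaussian video on which the perfect model that reads the previous frame is correct forever. Adding one reference frame reduces its forgetting fivefold and makes its output diverge exponentially. The model reads two frames whose joint law no earlier step was responsible for matching.

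Our contributions are three-fold.

- We bound degradation for arbitrary memories. The additional term is the part of the forgetting that concerns information read again later (Theorem 1). Its constant is optimal (Theorem 5). In particular, the bound of Wang et al. does not extend to general reference frames without a new term.
- We prove that one instance of recall suffices for collapse under every noise schedule (Theorem 2). This gives a dichotomy for continuous memories (Corollary 3). It also shows that compactness, accurate retrieval and guaranteed frame quality are incompatible for perfectly trained models (Corollary 4).
- We determine exactly which sets of reference lags are safe (Theorem 6). This yields a converse to the classical minimum-phase theorem of linear prediction.

## 2 Related Work

**Error analyses of auto-regressive generation.** Wang et al. (2025) is the closest work, and Theorem 1 adapts their KL recursion. Compounding of estimation error is classical (Ross and Bagnell, 2010), and Xu et al. (2026) give sharp bounds in joint KL. Su et al. (2026) compare local and global errors of jointly denoised videos. Our lower bounds concern a single frame and have no estimation error.

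**Preservation of marginals.** Conditioning on a recursively updated statistic preserves fixed-time laws. This is the mimicking principle of Gyöngy (1986) and Brunick and Shreve (2013, Section 2), and the positive half of our dichotomy is that principle. It is also well known that products of exact conditionals preserve clique marginals on decomposable graphs and can fail to do so otherwise (Lauritzen, 1996). What we add is the converse for general memories and stationary data, together with the size and rate of the failure.

**Subset autoregression.** The best linear predictor from lags $1,\dots,m$ defines a stable recursion (see Pakula and Kay, 1983; Vaidyanathan et al., 1997). Predictors with gaps were studied by McClave (1975) and Brockwell et al. (2005), and it is known that they can be unstable. We have not found a classification of the lag sets for which this happens.

**Memory and retrieval.** Recent video models retrieve frames from a stored history (Xiao et al., 2025; Yu et al., 2025). Feng and Meng (2026) study the size of recursive memories, and Cao et al. (2026) observe that stable streaming does not imply recall. The counting step in Corollary 4 is the standard limit on recall from a bounded state, as in Jelassi et al. (2024).

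## 3 Preliminaries: AR-VDMs with Memory

The requirements of `Meta-ARVDM` force noise levels to be constant on each chunk of frames emitted together. We therefore call a chunk a *frame*. A video is a random sequence $(X_k)_{k\in\mathbb Z}$ in $\mathbb R^d$. Each frame is noised by an independent Ornstein–Uhlenbeck process, so $X_k^t$ given $X_k$ has law $\mathcal N(e^{-t/2}X_k,(1-e^{-t})I)$.

A *noise schedule* consists of a window $w\ge1$ and levels $0<t_1<\dots<t_w$. After frame $k$, the model holds a buffer and a memory,
$$B_k=(X_{k+1}^{t_1},\dots,X_{k+w-1}^{t_{w-1}}),\qquad M_k=\phi_k(X_{\le k}),$$
where $\phi_k$ is a Borel map into a Polish space. The buffer is empty for outpainting ($w=1$), and $w\ge2$ covers FIFO-Diffusion (Kim et al., 2024). Put
$$\mathtt{In}_k=(M_k,B_k),\qquad \mathtt{Out}_k=(X_{k+1},B_{k+1}).$$

A *sampler* starts from a prompt $Y_{\le0}$ and a buffer $\hat B_0$. At step $k\ge0$ it computes $\hat M_k=\phi_k(Y_{\le k})$ and draws $(Y_{k+1},\hat B_{k+1})$ from a kernel $q_k(\cdot\mid\hat M_k,\hat B_k)$. The fresh noise at level $t_w$ is internal to $q_k$. The per-step error and the history forgetting are
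$$\varepsilon_k=\mathbb E\,\mathrm{KL}\big(P(\mathtt{Out}_k\in\cdot\mid\mathtt{In}_k)\,\|\,q_k(\cdot\mid\mathtt{In}_k)\big),\qquad \mathrm{HF}_k=I(\mathtt{Out}_k;X_{\le k}\mid\mathtt{In}_k).$$
For reference-frame memories, Wang et al. bound $\varepsilon_k$ by their three sources of error.

The *ideal sampler* starts from the true law of $(X_{\le0},B_0)$ and uses $q_k=P(\mathtt{Out}_k\in\cdot\mid\mathtt{In}_k)$. All three sources of error vanish for it. It is *exact* if $Y_K$ has the law of $X_K$ for every $K$. Logarithms are natural unless marked otherwise.

## 4 Recurrent Memories and Recall

**Requirement 1 (Recurrence).** A memory is *recurrent* if there are Borel maps $U_k$ with $M_{k+1}=U_k(M_k,X_{k+1})$ for every history.

Reference frames with index sets $\mathcal R_k$ are recurrent if $\mathcal R_{k+1}\subseteq\mathcal R_k\cup\{k+1\}$. Sliding windows with fixed anchors satisfy this. A cache that only evicts is also recurrent, provided it decides from its contents and the new frame.

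A *closure* of $M$ is a recurrent memory $Z$ such that $M_k$ is a function of $Z_k$. For reference frames, one closure consists of the existing frames that will be read now or later. Given a closure, the *recall error* is
$$\mathrm{RE}_k=I(\mathtt{Out}_k;Z_k\mid\mathtt{In}_k).$$

For the lower bounds we consider *sliding* memories. These have the form $M_k=\phi(X_{k-p+1:k})$ for some $p$, and $M_k$ is required to determine the last frame $X_k$. For a word $x$ longer than $p$, we write $\phi(x)$ for $\phi$ applied to its last $p$ frames.

**Definition.** A *recall witness* consists of words $u,u'$ of length $p$ and a frame $a$ occurring in neither, such that
$$\phi(u)=\phi(u'),\qquad\phi(ua)\ne\phi(u'a).$$

Thus the memory confuses two histories and tells them apart one step later.

A finite nonempty set $S$ of positive integers defines the *lag memory* $M_k=(X_{k+1-s})_{s\in S}$. We call $S$ a *progression* if $S=\{g,2g,\dots,mg\}$ for integers $g,m\ge1$.

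## 5 Error Analysis of AR-VDMs with Recall

**Theorem 1.** *For every video, sampler, memory and closure $Z$, and every $K\ge1$,*
$$\mathrm{KL}(X_K\,\|\,Y_K)\le\mathrm{IE}+\sum_{k=0}^{K-1}(\varepsilon_k+\mathrm{RE}_k),$$
*where $\mathrm{IE}$ is the KL divergence between the true and initial laws of $(Z_0,B_0)$. Moreover,*
$$\mathrm{HF}_k=\mathrm{RE}_k+I(\mathtt{Out}_k;X_{\le k}\mid Z_k,B_k).$$
*In particular, the ideal sampler with a recurrent memory is exact.*

The proof is in Appendix A. Forgetting splits into a temporary part and a permanent part, and only the temporary part can degrade frames. We next show that it does.

**Theorem 2.** *Let a sliding memory have a recall witness $(u,u',a)$. Fix any noise schedule, any $\epsilon>0$, and any frame $c$ not occurring in the witness. There are $\gamma>0$ and $C<\infty$ such that, for every sufficiently small $\delta>0$, some stationary video has the following properties.*

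1. *It is a mixing Markov chain of order $p$, and its frames are $c$ and those of the witness.*
2. *$\mathrm{HF}_k\le\epsilon$ for all $k$.*
3. *For all $K\ge0$, the ideal sampler satisfies*
$$\Pr(X_K=c)\le\delta,\qquad\Pr(Y_K\ne c)\le C(e^{-\gamma K}+\delta).$$

The proof is in Appendix B. A frame that is almost absent from the data eventually makes up almost all of the output. The video is bounded, and the sampler never conditions on a window of data probability zero.

**Corollary 3.** *Let $\phi$ be a continuous sliding memory with values in a Euclidean space. Either it is recurrent, and the ideal sampler is exact for every video and noise schedule, or the conclusion of Theorem 2 holds for every noise schedule.*

**Effect of retrieval.** Wang et al. evaluate memories with a needle-in-a-haystack task, which we idealize as follows. Let $\mathcal A$ be a set of $N\ge2$ frames, and let $a_2,\dots,a_p\notin\mathcal A$ be query frames. Draw $u$ uniformly from $\mathcal A^p$ and $J$ independently and uniformly from $\{2,\dots,p\}$. The successful retrieval rate is
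$$\mathrm{SRR}=\max_\psi\Pr\big(\psi(\phi(ua_J))=u_J\big).$$

**Corollary 4.** *Suppose that a sliding memory with $p\ge2$, continuous or not, takes at most $2^D$ values on $\mathcal A^p$, and that*
$$\mathrm{SRR}>\frac{1+D/(p-1)}{\log_2N}.$$
*Then it has a recall witness, so Theorem 2 applies.*

Both corollaries are proved in Appendix E. For a memory holding $m$ frames and their positions, the threshold tends to $m/(p-1)$ as $N\to\infty$. This is essentially the rate obtained by keeping $m$ frames and hoping that the needle is among them. Any better retrieval makes collapse possible.

**Effect of the horizon.** The constant in Theorem 1 cannot be improved, even if $\mathrm{RE}_k$ is replaced by the larger quantity $\mathrm{HF}_k$.

**Theorem 5.** *Let $w=1$, and let $S\ni1$ be a lag set not of the form $\{1,\dots,m\}$. For every $\epsilon\in(0,1)$ there is $h\in(0,\epsilon)$ with the following property. For every horizon $K_1$, some stationary video with four possible frames has $\mathrm{HF}_k\le h$ for all $k$, and its ideal sampler satisfies*
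$$\mathrm{KL}(X_K\,\|\,Y_K)\ge(1-\epsilon)hK-3\qquad\text{for all }K\le K_1.$$

The proof is in Appendix C. Theorem 1 gives the upper bound $hK$. Hence essentially all of the forgetting in a whole video can appear in the law of its last frame.

**Effect of the lag pattern.** The preceding examples use rare transitions. For lag memories, degradation also occurs on Gaussian videos, with linear scores. Here we do not assume $1\in S$. Put
$$S_w=\{1,\dots,w-1\}\cup(S+w-1).$$

**Theorem 6.** *Fix a lag set $S$ and a noise schedule.*

1. *If $S_w$ is a progression, the ideal sampler is exact for every video.*
2. *Otherwise, for every $\epsilon>0$, there is a stationary scalar Gaussian autoregressive video with $\mathrm{HF}_k\le\epsilon$ whose ideal sampler satisfies $\operatorname{Var}(Y_K)\ge c_0e^{\gamma K}$ for all $K\ge0$ and some $c_0,\gamma>0$.*

The proof is in Appendix D. For $w=1$ the safe sets are the progressions, and for $w\ge2$ they are the intervals $\{1,\dots,m\}$. In the second case, the Gaussian KL formula shows that $\mathrm{KL}(X_K\|Y_K)\ge\gamma K/2-O(1)$ for all $K$ on one fixed video. The proof also shows that the best linear predictor from $S$ is stable for every nondegenerate real stationary series if and only if $S$ is a progression.

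**A safe substitute for dilated lags.** The lags $\{1,2,4,\dots,2^J\}$ are unsafe for $J\ge2$. One can instead select frames by index, in the manner of exponential histograms (Datar et al., 2002):
$$\mathcal R_k=\big\{2^j(\lfloor k/2^j\rfloor-i):0\le j\le J,\ i\in\{0,1\}\big\}.$$
This uses at most $2J+2$ frames and contains a frame whose age lies in $[2^j,2^{j+1})$ for each $j\le J$. It satisfies $\mathcal R_{k+1}\subseteq\mathcal R_k\cup\{k+1\}$, so its recall error is zero.

## 6 Verification on an Explicit Example

Take $w=1$ and the Gaussian autoregression of order three with autocovariances $(1,\,0.2,\,0,\,0.9)$ at lags $0,1,2,3$. Its innovation variance is $56/575$. The ideal samplers can be computed in closed form.

| Lags | Residual variance | $\mathrm{HF}_k$ | Standard deviation of $Y_K$ |
|---|---|---|---|
| $\{1\}$ | $0.96$ | $1.14$ | $1$ |
| $\{1,3\}$ | $0.15$ | $0.22$ | grows like $1.037^K$ |
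| $\{1,2,3\}$ | $56/575$ | $0$ | $1$ |

The middle sampler is $Y_k=0.2\,Y_{k-1}+0.9\,Y_{k-3}+\text{noise}$. Its first frame has the correct law, but $\operatorname{Cov}(Y_1,Y_{-1})=0.22$ instead of $0$. The second step reads exactly this pair, and $\operatorname{Var}(Y_2)=1.0792$. Since the weights sum to $1.1$, the error then grows without bound. More reference frames always reduce forgetting, as Wang et al. prove, but degradation is not monotone in them.

## 7 Conclusion

A perfectly trained AR-VDM can discard information without harming individual frames. Degradation arises when it discards information and later reads it again.

The negative results are worst-case over the data and concern samplers that match the data's one-step conditionals. They do not cover training on self-generated rollouts. Nor do we claim that recall explains the particular correlation between retrieval and degradation measured by Wang et al. Randomized memories, and discontinuous non-recurrent memories without a recall witness, are left unclassified.

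## Appendix A. Proof of Theorem 1

Let $D_k$ be the KL divergence between the laws of $(Z_k,B_k)$ under the data and under the sampler. Let $D_k^+$ be the corresponding divergence for $(Z_k,B_k,\mathtt{Out}_k)$. Since $\mathtt{In}_k$ is a function of $(Z_k,B_k)$, the chain rule gives
$$D_k^+=D_k+\mathbb E\,\mathrm{KL}\big(P(\mathtt{Out}_k\in\cdot\mid Z_k,B_k)\,\|\,q_k(\cdot\mid\mathtt{In}_k)\big)=D_k+\mathrm{RE}_k+\varepsilon_k.$$
The second equality follows by inserting $P(\mathtt{Out}_k\in\cdot\mid\mathtt{In}_k)$ into the likelihood ratio.

By recurrence, $(Z_{k+1},B_{k+1})$ is the same function of $(Z_k,\mathtt{Out}_k)$ under both laws. Data processing gives $D_{k+1}\le D_k^+$ and $\mathrm{KL}(X_{k+1}\|Y_{k+1})\le D_k^+$. Summing proves the bound.

The formula for $\mathrm{HF}_k$ is the chain rule for mutual information, because $Z_k$ is a function of $X_{\le k}$ and determines $M_k$. For a recurrent memory, take $Z=M$, so that $\mathrm{RE}_k=0$. ∎

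## Appendix B. Proof of Theorem 2

We build a video in which a certain memory value is very rare and starts a long run of $c$. The sampler cannot see when it is about to create that value, so it creates it at a rate independent of $\delta$. The proof has five steps.

**Step 1: Construct the video.** We give the construction in a form that is reused in Appendix C. Fix a finite set $\mathcal A$ of frames, a law $\nu$ of full support on $\mathcal A$, and distinct frames $a,c\notin\mathcal A$. Fix a set $F$ of memory values, each with last frame $a$. Call a word $x\in(\mathcal A\cup\{a,c\})^p$

- *alarmed* if $x_p=c$ or $\phi(x)\in F$;
- *barred* if it is not alarmed and $\phi(xa)\in F$;
- *free* otherwise.

Whether $x$ is alarmed is determined by $\phi(x)$. Take $\eta,\delta\in(0,1)$ with $\delta^2\le\eta$. Given the window $W_k=X_{k-p+1:k}$, generate the next frame as follows.

| Window | Next frame | Otherwise |
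|---|---|---|
| alarmed | $c$ with probability $1-\delta$ | draw from $\nu$ |
| barred | $a$ with probability $\delta^2$ | draw from $\nu$ |
| free | $a$ with probability $\eta$ | draw from $\nu$ |

Every word leads to a fixed constant word over $\mathcal A$, which has a self-loop. Hence the chain has a unique stationary law and is irreducible and aperiodic on its support. Let $X$ be the stationary chain.

The next window is alarmed exactly when $c$ is emitted or $a$ is emitted from a barred window. By stationarity,
$$\Pr(\text{alarmed})=(1-\delta)\Pr(\text{alarmed})+\delta^2\Pr(\text{barred}).$$
Therefore
$$\Pr(X_k=c)\le\Pr(\text{alarmed})\le\delta.\tag{1}$$
Also $\Pr(X_k=a)\le\eta$. Draw an independent sample of $\nu$ at every step and use it unless $a$ or $c$ is emitted. This coupling gives
$$\mathrm{TV}\big(\mathrm{Law}(X_{1:j}),\nu^{\otimes j}\big)\le j(\eta+\delta).\tag{2}$$

Write $P(\cdot\mid\mu)$ for the law of $X_{k+1}$ given $M_k=\mu$. It is an average of the rows above, so
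$$P(c\mid\mu)=1-\delta\ \text{ if $\mu$ is alarmed},\qquad P(b\mid\mu)\ge(1-\eta)\nu(b)\ \text{ for $b\in\mathcal A$ otherwise}.\tag{3}$$
The support of the transition from $x$ depends only on $\phi(x)$. By induction, every window written by the ideal sampler has positive data probability, so the sampler is well defined.

For Theorem 2, let $\mathcal A$ consist of the frames of $u$ and $u'$, let $\nu$ be uniform, and let $F=\{\phi(u'a)\}$. Then $u$ is free and $u'$ is barred. By (2), for small $\eta$ and $\delta$ we have $\Pr(W_k=u)\ge|\mathcal A|^{-p}/2$. Since $\phi(u')=\phi(u)$,
$$P(a\mid\phi(u'))\ge\eta\Pr(W_k=u)\ge\eta|\mathcal A|^{-p}/2.\tag{4}$$

**Step 2: Bound the forgetting.** Write $X^+=X_{k+1:k+w}$. Given $X^+$, the pair $(B_k,\mathtt{Out}_k)$ is independent of $X_{\le k}$. Hence
$$\mathrm{HF}_k\le I(X^+,B_k;X_{\le k}\mid M_k)=I(X^+;X_{\le k}\mid M_k)\le I(X^+;X_{\le k})=I(X^+;W_k).$$
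Mutual information is continuous on a fixed finite alphabet, so by (2) the last term tends to zero as $(\eta,\delta)\to0$. Fix $\eta$ so that it is at most $\epsilon$, and (4) holds, for all small $\delta$. All constants below may depend on $\eta$ but not on $\delta$.

**Step 3: Control the buffer.** If $w=1$, skip this step and take $L=\Lambda_*=\kappa=1$ below. Otherwise, an ideal step can be carried out as follows. Draw $\tilde X_{1:w}$ from the posterior of $X^+$ given $(M_k,B_k)=(\hat M_k,\hat B_k)$. Set $Y_{k+1}=\tilde X_1$, and draw the Gaussian bridges
$$\hat B_{k+1,j}=\alpha_j\hat B_{k,j+1}+\beta_j\tilde X_{j+1}+\sigma_j\xi_{k+1,j},\qquad1\le j\le w-1.$$
The first term is absent for $j=w-1$. The coefficients depend only on the schedule, and $\xi_{k+1}$ is a fresh standard Gaussian vector. Since the frames are bounded, iteration gives
$$\|\hat B_k\|\le C_0\Big(1+\sum_{i=k-w+2}^k\|\xi_i\|\Big),\qquad k\ge w-1.\tag{5}$$
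For smaller $k$ the same bound holds with the sum starting at $i=1$ and an additional term $C_0\|\hat B_0\|$. The vector $\hat B_0$ is a bounded vector plus a fixed Gaussian.

At a buffer $B$, the Gaussian likelihoods of any two candidate words differ by a factor of at most $\Lambda(B)=e^{C_1(1+\|B\|)}$. By Bayes' rule, for every frame $b$,
$$\Lambda(\hat B_k)^{-1}P(b\mid\hat M_k)\le\Pr(Y_{k+1}=b\mid\text{past})\le\Lambda(\hat B_k)P(b\mid\hat M_k).\tag{6}$$
By (5), $\sup_k\mathbb E\Lambda(\hat B_k)\le L$ for a constant $L$. Put $\Lambda_*=e^{C_1(1+C_0w)}$ and $\kappa=\Pr(\|\xi_1\|\le1)$.

**Step 4: Enter and keep the alarm.** Say that step $k$ *leaks* if the sampler's window is alarmed and $Y_{k+1}\ne c$. By (3) and (6), each step leaks with probability at most $L\delta$.

Now condition on the sampler's past up to any time $k$. Require $\|\xi_i\|\le1$ during the next $w-1$ steps. By (5), the buffer then satisfies $\Lambda\le\Lambda_*$.

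If the resulting window is not alarmed, require the next $p$ steps to write $u'$, again with $\|\xi_i\|\le1$. A window ending in $\mathcal A$ is never alarmed. By (3) and (6), each of these steps therefore succeeds with conditional probability at least $\kappa(1-\eta)/(\Lambda_*|\mathcal A|)$. Finally require the frame $a$, whose conditional probability is bounded below by (4) and (6). This produces an alarmed window.

Thus, with $n=w+p+1$, one of the windows at times $k,\dots,k+n-1$ is alarmed with conditional probability at least
$$\rho=\kappa^{w-1}\Big(\frac{\kappa(1-\eta)}{\Lambda_*|\mathcal A|}\Big)^p\frac{\eta}{2\Lambda_*|\mathcal A|^p}>0.$$

**Step 5: Conclude the proof.** Put $x_k=\Pr(Y_k\ne c)$. If a window at one of the times $k,\dots,k+n-1$ is alarmed and none of these steps leaks, then $Y_{k+n}=c$. If $Y_k=c$, the window at time $k$ is already alarmed. Hence
$$x_{k+n}\le(1-\rho)x_k+nL\delta.$$
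Iterating,
$$x_K\le(1-\rho)^{\lfloor K/n\rfloor}+\frac{nL\delta}{\rho}\le e^{1-\rho K/n}+\frac{nL\delta}{\rho}.\tag{7}$$
Together with (1) and Step 2, this proves the theorem with $\gamma=\rho/n$. ∎

## Appendix C. Proof of Theorem 5

Let $p=\max S$. Since $S$ contains $1$ and has a gap, there is $\ell\notin S$ with $\ell\ge2$ and $\ell+1\in S$. Use the construction in Step 1 of Appendix B with $\mathcal A=\{o,b\}$ and $\nu(b)=\beta<1/2$. Let $F$ consist of the memory values with $a$ at lag $1$ and $b$ at lag $\ell+1$. A non-alarmed window is then barred exactly when its frame at lag $\ell$ is $b$. The memory does not contain that frame.

**Step 1: Bound the forgetting.** Every kernel $q$ satisfies
$$\mathrm{HF}_k\le\mathbb E\,\mathrm{KL}\big(P(\cdot\mid W_k)\,\|\,q(\cdot\mid M_k)\big).$$
Let $q$ use the alarmed row on alarmed memory values and the free row on all others. Only barred windows contribute, and their probability is at most $\Pr(X_k=b)\le\beta$. Since $\delta^2\le\eta$,
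$$\mathrm{HF}_k\le\beta\,\mathrm{KL}\big(\mathrm{Ber}(\delta^2)\,\|\,\mathrm{Ber}(\eta)\big)\le\beta\log\frac1{1-\eta}\le\frac{\beta\eta}{1-\eta}=:h.$$

**Step 2: Bound the alarm rate.** Fix $\beta$. For each of the finitely many $\mu\in\mathcal A^S$, (2) shows that $\Pr(\text{barred}\mid M_k=\mu)\to\beta$ as $(\eta,\delta)\to0$. For small $\eta$ and $\delta$, therefore, $P(a\mid\mu)\ge\eta(1-2\beta)$ for all such $\mu$.

Take $n\ge p+2$, and suppose that the sampler's window at time $k$ is not alarmed. For $p\le j\le n-2$, let $E_j$ be the event
$$Y_{k+1},\dots,Y_{k+j}\in\mathcal A,\qquad Y_{k+j+1-\ell}=b,\qquad Y_{k+j+1}=a.$$
These events are disjoint, and each produces an alarm by time $k+n-1$. By (3), each has conditional probability at least $(1-\eta)^n\beta\eta(1-2\beta)$. Step 5 of Appendix B now applies with $L=1$ and
$$\frac\rho n=\frac{n-p-1}{n}(1-\eta)^{n+1}(1-2\beta)\,h.$$
Choose $n$ large, then $\beta$ small, then $\eta$ small, so that $\rho/n\ge(1-\epsilon/2)h$ and $h<\epsilon$. These choices do not depend on $K_1$.

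**Step 3: Conclude the proof.** Choose $\delta\le\epsilon/2$ small enough for Step 2 and such that $n\delta/\rho\le e^{-\rho K_1/n}$. By (7), $x_K\le(e+1)e^{-\rho K/n}$ for $K\le K_1$. Apply data processing to the event that the frame differs from $c$, and use (1):
$$\mathrm{KL}(X_K\|Y_K)\ge(1-\delta)\log\frac1{x_K}-\log2\ge(1-\epsilon)hK-3.\qquad∎$$

## Appendix D. Proof of Theorem 6

For a centered stationary Gaussian series with positive innovation variance $\sigma^2$, write the regression on the lags $S$ as
$$\mathbb E[X_0\mid(X_{-s})_{s\in S}]=\sum_{s\in S}a_sX_{-s}.$$
Let $\sigma_S^2$ be its residual variance, and put
$$A_S(z)=1-\sum_{s\in S}a_sz^s,\qquad h(S)=\tfrac12\log(\sigma_S^2/\sigma^2).$$
For $w=1$, the history forgetting equals $h(S)$. We use the standard Yule–Walker fact that a positive definite Toeplitz matrix of size $p+1$ is the covariance of $p+1$ consecutive terms of a stationary Gaussian autoregression of order at most $p$.

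**Proposition 7.** *If $S$ is not a progression, then for every $\epsilon>0$ there is a stationary Gaussian autoregression of order at most $\max S$ with $A_S(1)<0$ and $h(S)<\epsilon$.*

*Proof.* We induct on $|S|$. Singletons are progressions, so $|S|\ge2$. Put $p=\max S$ and $S'=S\setminus\{p\}$.

*Case 1: some $s\in S'$ has $p-s\notin S'$.* For small $\tau>0$, prescribe the autocovariances
$$r(0)=1,\qquad r(s)=2\tau,\qquad r(p)=1-\tau,$$
with $r(j)=0$ for all other $1\le j<p$. The covariance matrix $R$ of $(X_{-1},\dots,X_{-p})$ does not involve $r(p)$, so $R=I+O(\tau)$.

The difference $X_0-X_{-p}$ has variance $2\tau$, and its covariance with $X_{-j}$ is $v_j=r(j)-r(p-j)$. Thus
$$v=\tau(2e_s-2e_{p-s}-e_p),$$
where the three indices are distinct. The Schur complement is
$$\sigma^2=2\tau-v^\top R^{-1}v=2\tau-9\tau^2+O(\tau^3)>0,$$
so the prescribed covariances define an autoregression.

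Restricting to $S$ removes the coordinate $p-s$, leaving $v_S=\tau(2e_s-e_p)$. With $R_S$ the corresponding submatrix of $R$, the regression coefficients are $e_p+R_S^{-1}v_S$. Hence
$$A_S(1)=-\tau+O(\tau^2),\qquad\sigma_S^2=2\tau-5\tau^2+O(\tau^3),\qquad h(S)=\tau+O(\tau^2).$$
Any sufficiently small $\tau$ works.

*Case 2: $S'=p-S'$.* If $S'$ were $\{g,\dots,mg\}$, this symmetry would give $p=(m+1)g$, and $S$ would be a progression. So the induction hypothesis supplies a series for $S'$. Let $b_i$ be its regression coefficients on $S'$, and put
$$E=X_0-\sum_{i\in S'}b_iX_{-i},\qquad E'=X_{-p}-\sum_{i\in S'}b_iX_{-p+i}.$$
The autocovariance is even and $S'=p-S'$. Therefore $E$ and $E'$ are the residuals of $X_0$ and $X_{-p}$ on the same variables, and they have equal variance.

The residual of $X_0$ on $S$ is then $E-\theta E'$, where $\theta=\operatorname{Corr}(E,E')$. Nondegeneracy gives $|\theta|<1$. Summing coefficients,
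$$A_S(1)=(1-\theta)A_{S'}(1)<0.$$
Finally, $h(S)\le h(S')<\epsilon$. ∎

We now prove the theorem in three steps.

**Step 1: The safe sets.** If $w\ge2$, then $1\in S_w$. So $S_w$ is a progression only if $S=\{1,\dots,m\}$. This memory is recurrent, and Theorem 1 applies. If $w=1$ and $S=\{g,\dots,mg\}$, the sampler restricted to a residue class modulo $g$ is the ideal sampler of the subsampled video with lags $\{1,\dots,m\}$. Theorem 1 applies to each class.

**Step 2: Exponential growth.** Suppose that $S_w$ is not a progression, and let $p=\max S$. Take a series $X$ from Proposition 7 for $S_w$, and use the video $\lambda X$ with $\lambda$ large. Divide the frames by $\lambda$ and the $j$-th buffer entry by $\lambda e^{-t_j/2}$. The normalized buffer entries are
$$\tilde B_{k,j}=X_{k+j}+\lambda^{-1}\sqrt{e^{t_j}-1}\,\zeta_{k,j},$$
where the $\zeta_{k,j}$ are standard Gaussian variables independent of $X$. In the rest of the proof all variables are normalized in this way.

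Let $\Theta_k\in\mathbb R^{p+w-1}$ consist of the sampler's last $p$ frames followed by its buffer. Gaussian conditioning gives
$$\Theta_{k+1}=G_\lambda\Theta_k+\text{independent Gaussian noise}.$$
The rows of $G_\lambda$ either shift a frame or contain regression coefficients of $(X_{k+1},\tilde B_{k+1})$ on $(M_k,\tilde B_k)$. As $\lambda\to\infty$, all covariances converge, and the limiting covariance of the regressors is nonsingular. Therefore $G_\lambda\to G$, where $G$ shifts a vector by one place and appends its prediction from the lags $S_w$. For $w=1$, we have $G_\lambda=G$.

Since $A_{S_w}(0)=1$ and $A_{S_w}(1)<0$, the polynomial $A_{S_w}$ has a root $1/z_0\in(0,1)$. Thus $z_0>1$ is an eigenvalue of $G$, and its eigenspace is spanned by $(1,z_0,z_0^2,\dots)$.

Choose eigenvalues $z_\lambda\to z_0$ of $G_\lambda$, with possibly complex unit eigenvectors $y_\lambda$. Every limit point of $y_\lambda$ lies in that eigenspace. Hence, for large $\lambda$, we have $|z_\lambda|>1$ and $e_p^\top y_\lambda\ne0$. The covariance $\Sigma_0$ of $\Theta_0$ is positive definite; let $s_0>0$ be its least eigenvalue. Then
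$$\operatorname{Var}(Y_K)\ge e_p^\top G_\lambda^K\Sigma_0(G_\lambda^K)^\top e_p\ge s_0\,|e_p^\top G_\lambda^Ky_\lambda|^2=s_0\,|e_p^\top y_\lambda|^2\,|z_\lambda|^{2K}.$$

**Step 3: Small forgetting.** For $w=1$, we have $\mathrm{HF}_k=h(S)<\epsilon$. For $w\ge2$, let $V$ consist of those frames among $X_{k-p-w+2:k}$ that are not in $M_k$. The series has order at most $p+w-1$, so
$$\mathrm{HF}_k=I(\mathtt{Out}_k;V\mid M_k,\tilde B_k).$$
The buffer $\tilde B_k$ is obtained from $\mathtt{Out}_k$ by further independent noising. Consequently,
$$\mathrm{HF}_k=\frac12\log\frac{\det\operatorname{Cov}(V\mid M_k,\tilde B_k)}{\det\operatorname{Cov}(V\mid M_k,X_{k+1},\tilde B_{k+1})}.$$
As $\lambda\to\infty$, this converges to
$$I(X_{k+w};V\mid M_k,X_{k+1:k+w-1})=h(S_w)<\epsilon.$$
Any sufficiently large $\lambda$ completes the proof. ∎

## Appendix E. Proofs of the Corollaries

**Proof of Corollary 3.** If there is a recall witness, apply Theorem 2. Suppose that there is none. The condition $\phi(ua)\ne\phi(u'a)$ is open in $a$, so whenever it holds we can move $a$ away from the frames of $u$ and $u'$. Hence $\phi(u)=\phi(u')$ implies $\phi(ua)=\phi(u'a)$ for every $a$. That is, $\phi(xa)=U(\phi(x),a)$ for some function $U$.

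On any compact cube, $(x,a)\mapsto(\phi(x),a)$ is a quotient map onto its compact image, so $U$ is continuous on that image. Countably many such images cover the domain of $U$, so $U$ is Borel. The memory is recurrent, and Theorem 1 applies. ∎

**Proof of Corollary 4.** Suppose that there is no recall witness. For each $j$, the value $\phi(ua_j)$ is then a function of $\phi(u)$ on $\mathcal A^p$. Let $s_j$ be the success probability of an optimal decoder given $J=j$. Fano's inequality, in bits, gives
$$I(u_j;\phi(u))\ge s_j\log_2N-1.$$
Since the $u_j$ are independent,
$$D\ge I(u;\phi(u))\ge\sum_{j=2}^pI(u_j;\phi(u))\ge(p-1)(\mathrm{SRR}\cdot\log_2N-1).$$
This contradicts the hypothesis. ∎
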